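# The Regret Frontier of Expert Advice with Costly Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner who pays for advice rarely regards all advisers alike: their fees differ, and so does the importance of keeping up with each. In the costly-observation model of Reyzin, Saha and Wu, we determine which vectors $(B_1,\dots,B_K)$ of regret guarantees, one per expert, can hold simultaneously. Let expert 1 have the smallest target, let $p_j$ be the observation costs, and put $w_j=1+p_1-p_j$. Up to a universal constant factor in $B$, the achievable vectors are those satisfying

$$B_1\ \ge \sum_{j\ge2:\ B_j<w_jT}\frac{w_jT}{B_j}\Big(\min\Big\{1,\frac{p_jT}{B_j}\Big\}+e^{-B_j^2/(w_jT)}\Big).$$

This holds for all targets when the costs differ by at most $1/2$. It holds for all costs when cheaper experts have no larger targets. Equal targets give the minimax regret, with no logarithmic gap, for every $K$, $T$ and $p\in[0,1]^K$. This rate can be polynomially smaller than the bound of Reyzin et al., and it has a fourth regime, in which high costs bring the regret below the full-information rate. The upper bound allows adversarial losses, and the lower bound uses only i.i.d. losses.

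## 1 INTRODUCTION

An annotation service can often draw on crowd workers, specialists and automated judges, at very different prices. Usually one source is already in production. The operator may tolerate almost no loss relative to that source, while accepting a larger shortfall relative to an untried one. Deciding whom to consult then depends on the whole price list and on the guarantee required against each source.

Reyzin et al. [2026] model paid consultation as a game with $K$ experts and $T$ rounds. In each round the learner buys the observations of a set of experts, at cost $p_j$ for expert $j$, and follows one member of that set. It competes with a fixed expert, who is charged its own loss and cost. With $\bar p=\max_jp_j$, their main result bounds the minimax regret by

$$O\Big(\min_{1\le m\le K}\Big\{\sqrt{(K/m)\,T\log K}+(m-1)\bar pT\Big\}\Big).\tag{1}$$

Their lower bound is stated for equal costs and omits the $\log K$.

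We strengthen this result in two ways. Our upper and lower bounds depend on the entire cost vector. They also describe the trade-off among the $K$ individual regrets, of which the minimax regret is a single point.

### 1.1 RELATED WORK

**Paid Observations.** Seldin et al. [2014] charge for every observation and leave the comparator uncharged. At a uniform cost $c$ they obtain regret $O((cK\log K)^{1/3}T^{2/3}+\sqrt{T\log K})$, optimal up to logarithms. They also give upper bounds for arm-dependent costs. Tsuchiya and Ito [2024] combine the uniform-cost rate with a stochastic guarantee. Yun et al. [2018] obtain order-optimal regret for bandits with a budget of additional observations. These works, like Reyzin et al. [2026], measure regret against the best expert only.

**Unequal Guarantees.** Under full information, Hutter and Poland [2005] prove prior-dependent bounds. Even-Dar et al. [2008] and Kapralov and Panigrahy [2011] obtain very small regret to one baseline, and Koolen [2013] finds the exact frontier for two experts.

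The closest work to ours is Lattimore [2015]. For stochastic bandits he shows that the frontier is described by $B_i\ge\min\{T,\sum_{j\ne i}T/B_j\}$, up to constants and an additive $O(K)$. He also gives an adversarial upper bound with an extra logarithm. None of these models lets the learner buy feedback.

**Small Losses.** Our fourth regime is related to first-order bandit bounds. Allenberg et al. [2006] prove such bounds, and Gerchinovitz and Lattimore [2016] prove lower bounds. Zhang [2026] attains the optimal rate $O(\sqrt{KL^\star}+K)$, where $L^\star$ is the best cumulative loss. These results do not apply directly here, because the best total cost can be of order $T$ and each expert has its own scale.

**Main Contributions.**

- **The Frontier under Heterogeneous Costs.** One explicit inequality characterizes the achievable regret vectors (Theorem 1), and an explicit algorithm attains them (Theorem 2).
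- **Minimax Regret over the Whole Cost Range.** We derive a closed form valid on all of $[0,1]^K$, including experts whose cost nearly cancels their largest possible advantage (Corollary 3).
- **Optimal Use of a Prior.** For costs that differ by at most $1/2$, we find the optimal prior-weighted regret for every prior (Corollary 4).

## 2 PROBLEM SETTING

In round $t=1,\dots,T$ the learner chooses a set $S_t\subseteq[K]$ and an expert $I_t\in S_t$, possibly at random. It then sees $\ell_t(j)$ for $j\in S_t$ and pays $C_t=\ell_t(I_t)+\sum_{j\in S_t}p_j$.

**Assumption 1.** *We have $K\ge2$ and $T\ge1$. The losses lie in $[0,1]$ and are chosen by an oblivious adversary. The learner knows $T$ and the costs $p\in[0,1]^K$.*

The worst-case regret of an algorithm to expert $j$ is

$$R_j=\sup_{\ell}\ \mathbb E\sum_{t=1}^T\big(C_t-\ell_t(j)-p_j\big).$$

Giving expert $j$ loss 0 and all others loss 1 shows that $R_j\ge0$. A target vector $B\in[0,\infty)^K$ is *achievable* if a single algorithm has $R_j\le B_j$ for all $j$. The minimax regret studied by Reyzin et al. is $R^\star=\inf\max_jR_j$, where the infimum is over algorithms.

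**Notation.** Logarithms are natural, and $\asymp$ hides universal constants. The *spread* of the costs is $s=\max_jp_j-\min_jp_j$. Expert 1 serves as a reference, and

$$w_j=1+p_1-p_j\in[1-s,1+s]$$

is the most that expert $j$ can gain on it in one round. For $0<b<w_jT$ define

$$\Phi_j(b)=\frac{w_jT}{b}\Big(\min\Big\{1,\frac{p_jT}{b}\Big\}+e^{-b^2/(w_jT)}\Big).$$

Set $\Phi_j(b)=0$ for $b\ge w_jT$, and $\Phi_j(0)=\infty$ if $w_j>0$. Each $\Phi_j$ is nonincreasing and right-continuous.

## 3 THE REGRET FRONTIER

Given $B$, label the experts so that $B_1\le\dots\le B_K$, placing cheaper experts first in ties. Call $B$ *aligned* if this labeling also gives $p_1\le\dots\le p_K$. Equal targets are always aligned.

**Theorem 1 (Regret frontier).** *If $B$ is aligned, let $\Lambda=1$. Otherwise assume $s<1$ and let $\Lambda=1/(1-s)$. Consider the inequality*

$$\sum_{j=2}^K\Phi_j(B_j)\le B_1.\tag{2}$$

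*(i) If $B$ satisfies (2), then $170\Lambda B$ is achievable.*

*(ii) If $B$ is achievable, even just on i.i.d. losses, then $128\Lambda B$ satisfies (2).*

Part (i) is proved in Appendix A and part (ii) in Section 5. Note that $\Lambda\le2$ whenever $s\le1/2$.

### 3.1 WARM-UP: READING THE INEQUALITY

The quantity $\Phi_j(B_j)$ is the regret to expert 1 that the learner must accept in order to keep its promise about expert $j$. Theorem 1 says that these charges add up.

Here is the informal reason for their form. The learner must notice if $j$ is better by about $\varepsilon=B_j/T$ per round. A competitive expert $j$ has mean loss at most about $w_j$, so its variance is also at most about $w_j$. The test therefore takes about $w_j/\varepsilon^2$ observations. Each can be bought for $p_j$, or obtained by following $j$ at an excess loss of about $\varepsilon$. This gives the first term, $w_j\min\{p_j,\varepsilon\}/\varepsilon^2$. The exponential term accounts for the errors that remain even if $j$ is always observed.

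For example, fix $K$ and let every cost be $T^{-\alpha}$, with $0\le\alpha<1$. Subject to $O(1)$ regret to one expert, the best common guarantee against the others has order $T^{1-\alpha/2}$.

### 3.2 ALGORITHM FOR ADVERSARIAL LOSSES

In this subsection any expert may serve as expert 1. We assume only that $\varphi_j:=\Phi_j(B_j)\le B_j$ for $j\ge2$. Let $A=\{j\ge2:B_j<w_jT\}$. If $A$ is empty, the learner always queries and follows expert 1 alone. Otherwise define, for $j\in A$,

$$\eta_j=\frac{B_j}{w_jT}\in(0,1),\qquad c_j=\min\Big\{1,\frac{p_jT}{B_j}\Big\},\qquad\gamma_j=\frac{\varphi_j}{B_j}\in(0,1],\qquad\xi=\frac12\min_{k\in A}\eta_k.$$

Let $H(y,x)=y\log(y/x)-y+x$. On the probability simplex $\Delta$ over $\{1\}\cup A$ we use the nonnegative regularizer

$$F(x)=\frac{16}{\xi}H(x_1,1)+16\sum_{j\in A}f_j(x_j),\qquad f_j(y)=\frac{H(y,\gamma_j)}{\eta_j}+B_j\big(\sqrt y-\sqrt{\gamma_j}\big)^2.$$

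**Algorithm 1** `Target-FTRL`

Start with $G_0=0$. For $t=1,\dots,T$:

1. Compute $x_t=\arg\max_{x\in\Delta}\{\langle x,G_{t-1}\rangle-F(x)\}$. Let $A_t=\{j\in A:x_{t,j}\ge\eta_j\gamma_j\}$.
2. Set $q_{t,j}=(1-\xi)x_{t,j}$ for $j\in A_t$, and give all remaining probability $q_{t,1}$ to expert 1. Draw $I_t\sim q_t$ and put it in $S_t$.
3. Independently add each $j\in A_t$ with $c_j<1$ to $S_t$ with probability $\min\{1,q_{t,j}/c_j\}$, read as 1 if $c_j=0$. Let $o_{t,j}$ be the overall probability, given the past, that $j\in S_t$.
4. Follow $I_t$. Set $\hat\ell_{t,j}=\ell_t(j)\mathbf 1\{j\in S_t\}/o_{t,j}$ for $j\in A_t$, and $\hat\ell_{t,j}=0$ for $j\in A\setminus A_t$. Set
$$h_t=(1-\ell_t(1))\mathbf 1\{I_t=1\},\qquad d_t=h_t\frac{1-q_{t,1}}{q_{t,1}},\qquad\hat r_{t,j}=w_j-\hat\ell_{t,j}-h_t-d_t.$$
5. Update $G_t=G_{t-1}+g_t$, where $g_{t,1}=0$ and, for $j\in A$,
$$g_{t,j}=\hat r_{t,j}-\eta_j\big(2w_j+\hat\ell_{t,j}+h_t\big)-\xi d_t.$$

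The quantity $\hat r_{t,j}$ estimates the advantage of expert $j$ over expert 1. The deductions in step 5 charge each expert for its own queries and for its share of the estimation noise. The estimate $h_t+d_t$ of $1-\ell_t(1)$ is split in two so that its noise can be charged entirely to the other experts. This is what allows the regret to expert 1 to be far below $\sqrt T$.

Several ingredients come from earlier work. The square-root regularizer goes back to Audibert and Bubeck [2009], and Zimmert and Seldin [2020] combine it with entropy. Individual learning rates with correction terms are used by Chen et al. [2021]. A per-round handicap proportional to $B_j/T$ appears in Lattimore [2015]. Suspending experts of small weight is due to Allenberg et al. [2006], and cost-dependent random queries appear in Seldin et al. [2014].

**Theorem 2 (Regret analysis of Algorithm 1).** *Let $p\in[0,1]^K$ be arbitrary, suppose $\varphi_j\le B_j$ for all $j\ge2$, and put $\varphi=\sum_{j\ge2}\varphi_j$. Then $R_1\le55\varphi$, and for $j\ge2$,*

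$$R_j\le\begin{cases}55\varphi+51B_j+32\max_{k\in A}\eta_k^{-1},&j\in A,\\ 55\varphi+B_j,&j\notin A.\end{cases}$$

Appendix A contains the proof.

### 3.3 MINIMAX REGRET

**Corollary 3.** *Let $0\le p_1\le\dots\le p_K\le1$, and let $M$ be the number of experts with $p_j\le p_1+1/2$. Then $R^\star\asymp\min\{T,Q\}+Q'$, where*

$$Q=\sqrt{T\log M}+\min_{1\le m\le M}\Big\{\sqrt{(M-m)T}+\Big(\sum_{j=2}^mp_j\Big)^{1/3}T^{2/3}\Big\},$$

$$Q'=\min_{\theta\ge0}\Big\{\theta T+\Big(T\sum_{j:\ \theta<w_j<1/2}w_j\Big)^{1/2}\Big\}.$$

The proof is in Appendix A. The three terms of $Q$ correspond to full information, bandit feedback and paid feedback. The term $Q'$ is the fourth regime. Two examples show that (1) is not the minimax rate for general costs.

**One costly expert.** Let one cost be $1/2$ and the others $T^{-1/2}$, with $T\ge\max\{4,K\log K\}$. Then $R^\star\asymp K^{1/3}\sqrt T$, while (1) has order $\sqrt{KT\log K}$.

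**Experts that are nearly priced out.** Let $p_1=0$ and $p_j=1-w$ for $j\ge2$, with $w<1/2$. Then

$$R^\star\asymp\min\{wT,\sqrt{wKT}\}.$$

For $w=K^{-2}$ and $T\ge K^3$ this is $\sqrt{T/K}$. It is below the full-information rate, and smaller than (1) by a factor of order $K\sqrt{\log K}$.

## 4 PRIOR-DEPENDENT REGRET

A prior over the experts gives a natural way to choose a point on the frontier. The resulting value splits into one term per expert, and different experts can be in different regimes.

**Corollary 4.** *Let $s\le1/2$, and let $\pi$ be a positive probability vector with largest entry $\pi_1$. Then*

$$\inf_{\rm algorithms}\sum_{j=1}^K\pi_jR_j\ \asymp\ \sum_{j=2}^K\pi_jU_j,$$

*where*

$$U_j=\min\Big\{T,\ \sqrt{T\log(e/\pi_j)}+\min\big\{\sqrt{T/\pi_j},\ (p_jT^2/\pi_j)^{1/3}\big\}\Big\}.$$

*Algorithm 1 with $B_j=2U_j$ attains this rate.*

See Appendix B for the proof.

## 5 LOWER BOUND ANALYSIS

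As in Lattimore [2015], we give each expert a gap proportional to its target. As in Gerchinovitz and Lattimore [2016], we allow Bernoulli losses of small mean. Changing measure in both directions then produces the two terms of $\Phi_j$.

**Lemma 5.** *Let $B$ be achievable on i.i.d. losses, with $B_1=\min_jB_j$. Let $a\in[0,1]$ satisfy $w_k\le1+a$ for all $k$. Let $J\subseteq\{2,\dots,K\}$ and $\rho\in(0,1]$ be such that, for every $j\in J$,*

$$\mu_j:=w_j-a\in[0,1]\qquad\text{and}\qquad\sigma_j^2:=\mu_j(1-\mu_j)\ge\rho w_j.$$

*Then $\sum_{j\in J}\Phi_j(CB_j)\le10B_1$, where $C=32/\rho$.*

*Proof.* By right-continuity we may assume $B_1>0$: add a constant to all targets and let it decrease to zero. Remove from $J$ every $j$ with $CB_j\ge w_jT$, since these contribute nothing. For the others put $\delta_j=4B_j/T$, so that $\delta_j<\rho w_j/8\le\sigma_j^2/8$.

*The instances.* Under $\mathbb P_0$, expert 1 has constant loss $1-a$. Each $j\in J$ has independent Bernoulli$(\mu_j+\delta_j)$ losses, and every other expert has constant loss 1. The instance $\mathbb P_j$ differs only in that expert $j$ has mean $\mu_j-\delta_j$.

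Both means lie in $(0,1)$, and both variances are at least $7\sigma_j^2/8$. By (9) in Appendix C, the divergence between these two Bernoulli laws, in either direction, is at most

$$D_j:=\frac{5\delta_j^2}{\rho w_j}=\frac{80n_j}{\rho T},\qquad\text{where }n_j=\frac{B_j^2}{w_jT}.$$

*What the targets require.* Let $N_j$ and $O_j$ count the rounds in which $j$ is followed and observed, respectively. Under $\mathbb P_0$, the mean loss plus cost of $j\in J$ exceeds that of expert 1 by $\delta_j$. For $k\notin J\cup\{1\}$ the excess is $1+a-w_k\ge0$. Hence

$$B_1\ge\sum_{j\in J}Y_j,\qquad Y_j:=\delta_j\mathbb E_0N_j+p_j\mathbb E_0[O_j-N_j].$$

In particular, $y_j:=\mathbb E_0N_j/T\le B_1/(4B_j)\le1/4$. Under $\mathbb P_j$, expert $j$ is better than every other expert by at least $\delta_j$. So $\delta_j\mathbb E_j[T-N_j]\le B_j$, which means $\mathbb E_jN_j/T\ge3/4$.

*First term.* Lemma 8 with $Z=N_j/T$, together with (9), gives $D_j\mathbb E_0O_j\ge1/2$. Therefore

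$$Y_j\ge\frac{\min\{\delta_j,p_j\}}{2D_j}\ge\frac{w_jT}{5CB_j}\min\Big\{1,\frac{p_jT}{B_j}\Big\}.$$

Since $O_j\le T$, it also gives $n_j\ge\rho/160$. Equivalently, $B_j\ge w_jT/(5CB_j)$.

*Second term.* In the opposite direction, Lemma 8 and (9) give $TD_j\ge\frac34\log(1/y_j)-\log2$. Thus $y_j\ge\frac14e^{-4TD_j/3}\ge\frac14e^{-C^2n_j}$, and

$$Y_j\ge4B_jy_j\ge\frac{w_jT}{5CB_j}\,e^{-C^2n_j}.$$

Adding the two bounds yields $\Phi_j(CB_j)\le10Y_j$. Summing over $J$ finishes the proof. □

*Proof of Theorem 1(ii).* Suppose first that $B$ is aligned, so that all $w_j\le1$. Apply Lemma 5 twice with $\rho=1/4$.

- For $J=\{j\ge2:w_j\le3/4\}$ take $a=0$. Then $\sigma_j^2=w_j(1-w_j)\ge w_j/4$.
- For $J=\{j\ge2:w_j>3/4\}$ take $a=1/2$. Then $\sigma_j^2-w_j/4=(w_j-3/4)(1-w_j)\ge0$.

Together these give $\sum_{j\ge2}\Phi_j(128B_j)\le20B_1$.

If $B$ is not aligned, take $J=\{2,\dots,K\}$ and $a=p_1-\min_kp_k+(1-s)/2\in[0,1]$. Every $w_j-a$ then lies in $[\frac{1-s}2,\frac{1+s}2]$, so $\sigma_j^2\ge(1-s^2)/4\ge(1-s)w_j/4$. Lemma 5 with $\rho=(1-s)/4$ gives $\sum_{j\ge2}\Phi_j(128\Lambda B_j)\le10B_1$. In both cases $128\Lambda B$ satisfies (2). □

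## 6 CONCLUSION

With costly observations, each regret guarantee carries an explicit charge, and the most demanding guarantee must cover the sum of the charges for the others. This settles the minimax regret for every cost vector. It also settles the whole frontier when the spread of the costs is bounded away from 1.

We leave open the case of non-aligned targets with spread close to 1, where $\Lambda$ grows. A different formula is needed there. For $p=(1,0)$, always following expert 2 achieves $B=(0,1)$, yet no fixed multiple of this vector satisfies (2) for all $T$. The sharp constants are also not determined here.

## A APPENDIX FOR SECTION 3

### A.1 PROOF OF THEOREM 2

The bound for $j\notin A$ follows from the bound on $R_1$, because $R_j\le R_1+w_jT$. If $A$ is empty, then $R_1=0$. So assume $A\ne\emptyset$ and fix a loss sequence. Unmarked sums over $j$ run over $A$.

Put $n_j=\eta_jB_j=\eta_j^2w_jT$. Then $\gamma_j=(c_j+e^{-n_j})/n_j$. Since $\gamma_j\le1$ and $2e^{-1/2}>1$, we have

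$$n_j>\tfrac12,\qquad c_j\le\eta_jB_j\gamma_j,\qquad\eta_j\gamma_jw_jT=\varphi_j.\tag{3}$$

For $j\in A_t$, steps 2 and 3 give $q_{t,j}\ge x_{t,j}/2$ and $o_{t,j}\ge\min\{1,q_{t,j}/c_j\}$. They also give $q_{t,1}\ge\xi+(1-\xi)x_{t,1}$. Hence

$$\hat\ell_{t,j}\le2\max\{1,c_j/x_{t,j}\},\qquad q_{t,1}\ge\max\{\xi,x_{t,1}\}.\tag{4}$$

Each partial derivative of $F$ tends to $-\infty$ as its coordinate tends to 0. So all coordinates of $x_t$ are positive, and $G_{t-1}-\nabla F(x_t)$ is a constant vector. Its first coordinate identifies the constant:

$$G_{t-1}-\nabla F(x_t)=\lambda_t\mathbf 1,\qquad\lambda_t=-\frac{16}{\xi}\log x_{t,1}\ge0.\tag{5}$$

We track the potential $\Psi(G)=\max_{x\in\Delta}\{\langle x,G\rangle-F(x)\}$, which satisfies $\Psi(0)\le0$.

**Lemma 6 (One round).** *On every sample path,*

$$\Psi(G_t)-\Psi(G_{t-1})\le\sum_jx_{t,j}(\hat r_{t,j}-\eta_jw_j)+\frac14\sum_j\eta_j\gamma_j\hat\ell_{t,j}.$$

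*Proof.* We drop the index $t$. By (5), the left side equals

$$\langle x,g\rangle+\max_{y\in\Delta}\{\langle y-x,g\rangle-D_F(y,x)\},$$

where the Bregman divergence of $F$ is

$$D_F(y,x)=\frac{16}{\xi}H(y_1,x_1)+\sum_j\Big[\frac{16}{\eta_j}H(y_j,x_j)+16B_j\sqrt{\gamma_j/x_j}\,\big(\sqrt{y_j}-\sqrt{x_j}\big)^2\Big].$$

We use two scalar inequalities, valid for $x,\beta>0$ and $y\ge0$:

$$u(y-x)-\beta H(y,x)\le xu^2/\beta\qquad(u\le\beta),\tag{6}$$

$$v(x-y)-\beta\big(\sqrt y-\sqrt x\big)^2\le xv^2/\beta\qquad(v\ge0).\tag{7}$$

For (6), the maximum over $y$ is $\beta x(e^{u/\beta}-1-u/\beta)$, and $e^z-1-z\le z^2$ for $z\le1$. For (7), use $x-y\le2\sqrt x(\sqrt x-\sqrt y)$ and complete the square.

Write $g_j=u_j-v_j-z$, where

$$u_j=(1-2\eta_j)w_j-(1+\eta_j)h,\qquad v_j=(1+\eta_j)\hat\ell_j,\qquad z=(1+\xi)d.$$

Since $x$ and $y$ both sum to one,

$$\langle y-x,g\rangle=\sum_ju_j(y_j-x_j)+\sum_jv_j(x_j-y_j)+z(y_1-x_1).$$

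We offset each of these terms by a separate part of $D_F$.

*The term $u_j$.* We have $u_j\le2$ and $u_j^2\le(w_j+2h)^2\le4w_j+8h$. Apply (6) with $\beta=8/\eta_j$, which uses half of the entropy term of $j$. The result is at most $\eta_jx_j(w_j+h)$.

*The term $v_j$.* By (4), $v_j^2\le8\hat\ell_j\max\{1,c_j/x_j\}$. If $x_j\ge c_j$, apply (6) with $u=-v_j$ and the other half of the entropy term. This gives at most $\eta_jx_j\hat\ell_j$. If $x_j<c_j$, apply (7) with the square-root term. By (3), this gives at most

$$\frac{v_j^2x_j^{3/2}}{16B_j\sqrt{\gamma_j}}\le\frac{c_j\sqrt{x_j}\,\hat\ell_j}{2B_j\sqrt{\gamma_j}}\le\frac12\eta_j\sqrt{x_j\gamma_j}\,\hat\ell_j\le\frac14\eta_j(x_j+\gamma_j)\hat\ell_j.$$

In both cases the result is at most $\eta_jx_j\hat\ell_j+\frac14\eta_j\gamma_j\hat\ell_j$.

*The term $z$.* By (4), $d\le1/\xi$ and $x_1d\le1-q_1\le1-x_1$. Also $z\le2d$. So (6) applies with $\beta=16/\xi$ and gives at most

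$$\tfrac14\xi x_1d^2\le\xi d(1-x_1)=\xi d\sum_jx_j.$$

Adding the three bounds to

$$\langle x,g\rangle=\sum_jx_j\big[\hat r_j-\eta_j(2w_j+\hat\ell_j+h)-\xi d\big]$$

proves the lemma. □

**Lemma 7 (Total estimated loss).** *On every sample path, $\sum_t\hat\ell_{t,j}\le21w_jT$ for each $j\in A$.*

*Proof.* If $j$ never belongs to $A_t$, the sum is zero. Otherwise let $\tau$ be the last round with $j\in A_\tau$. By (5) and convexity,

$$G_{\tau-1,j}\ge16f_j'(x_{\tau,j})\ge16f_j'(\eta_j\gamma_j).$$

By (3), $\eta_j^{-2}\le2w_jT$. Together with $\eta\log(1/\eta)\le1/e$ and $\sqrt\eta-\eta\le1/4$, this gives

$$-f_j'(\eta_j\gamma_j)=\frac{\log(1/\eta_j)}{\eta_j}+w_jT\big(\sqrt{\eta_j}-\eta_j\big)\le\Big(\frac2e+\frac14\Big)w_jT\le w_jT.$$

Since $g_{t,j}\le w_j-\hat\ell_{t,j}$, it follows that

$$\sum_{t<\tau}\hat\ell_{t,j}\le w_jT-G_{\tau-1,j}\le17w_jT.$$

Finally, (3), (4) and $x_{\tau,j}\ge\eta_j\gamma_j$ give $\hat\ell_{\tau,j}\le2\max\{1,B_j\}$. This is at most $4w_jT$, because $w_jT>B_j>n_j>1/2$. □

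**From the potential to the learner's cost.** The true advantage of expert $j$ over expert 1 is

$$r_{t,j}=(\ell_t(1)+p_1)-(\ell_t(j)+p_j)=w_j-\ell_t(j)-(1-\ell_t(1)).$$

Let $W_t=\ell_t(1)+p_1-C_t$ and $W=\mathbb E\sum_tW_t$, and let $\Gamma_j=\sum_tr_{t,j}$. On the fixed loss sequence, the regret to expert 1 is $-W$ and the regret to expert $j$ is $\Gamma_j-W$.

Write $\mathbb E_t$ for expectation given the past. If $c_j<1$, then $p_j=c_j\eta_jw_j$, so step 3 spends at most $q_{t,j}\eta_jw_j$ on expert $j$ in expectation. Therefore

$$\mathbb E_tW_t\ge(1-\xi)\sum_{j\in A_t}x_{t,j}(r_{t,j}-\eta_jw_j).$$

We have $\mathbb E_t[h_t+d_t]=1-\ell_t(1)$, so $\mathbb E_t\hat r_{t,j}=r_{t,j}$ for $j\in A_t$. For $j\in A\setminus A_t$ we have $x_{t,j}\hat r_{t,j}\le\eta_j\gamma_jw_j=\varphi_j/T$. Summing Lemma 6 over $t$, and using Lemma 7 and (3), gives

$$\mathbb E\Psi(G_T)\le\frac{W}{1-\xi}+\varphi+\frac{21}4\varphi\le\frac W{1-\xi}+7\varphi.\tag{8}$$

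**Regret to expert 1.** Let $\mathbf e_k$ denote the vertices of $\Delta$. Since $f_j(0)=\varphi_j(1+1/n_j)\le3\varphi_j$, we have $\Psi(G_T)\ge-F(\mathbf e_1)\ge-48\varphi$. By (8), $-W\le55\varphi$.

**Regret to $j\in A$.** If $\Gamma_j\le0$, the preceding bound suffices, so suppose $\Gamma_j>0$. From $\gamma_j\ge e^{-n_j}/n_j$ we get

$$H(1,\gamma_j)\le\log(1/\gamma_j)\le n_j+\log n_j\le2n_j.$$

Hence $f_j(1)\le3B_j$, and

$$F(\mathbf e_j)\le16/\xi+48B_j+48\varphi.$$

In every round $\mathbb E_t\hat\ell_{t,j}\le\ell_t(j)$. As $\xi\le\eta_j$, this implies

$$\mathbb E_tg_{t,j}\ge r_{t,j}-\eta_j\big(2w_j+\ell_t(j)+1-\ell_t(1)\big)=(1+\eta_j)r_{t,j}-3\eta_jw_j.$$

Combining this with $\Psi(G_T)\ge G_{T,j}-F(\mathbf e_j)$ and (8) yields

$$\frac W{1-\xi}\ge(1+\eta_j)\Gamma_j-51B_j-55\varphi-\frac{16}\xi.$$

Finally, $(1-\xi)(1+\eta_j)\ge(1-\eta_j/2)(1+\eta_j)\ge1$. So $\Gamma_j-W\le51B_j+55\varphi+16/\xi$, which is the stated bound. □

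### A.2 PROOF OF THEOREM 1(i)

Inequality (2) gives $\varphi_j\le\varphi\le B_1\le B_j$, so Theorem 2 applies. As $55+51+64=170$, it suffices to show that $\eta_k^{-1}\le2\Lambda B_j$ for all $j,k\in A$.

Suppose $B$ is aligned. By (3), $\eta_k^{-1}=B_k/n_k\le2B_k$, which settles the case $k\le j$. If $k>j$, then $w_k\le w_j$ and $B_k\ge B_j$, so $\eta_k^{-1}\le\eta_j^{-1}\le2B_j$.

In general, (3) gives $\eta_k^{-1}\le\sqrt{2w_kT}$ and $B_j\ge\sqrt{w_jT/2}$. Hence

$$\frac{\eta_k^{-1}}{B_j}\le2\sqrt{\frac{1+s}{1-s}}\le\frac2{1-s}.\qquad\square$$

### A.3 PROOF OF COROLLARY 3

For $J\subseteq\{2,\dots,K\}$, call $b>0$ *feasible for $J$* if $\sum_{j\in J}\Phi_j(b)\le b$. Let $\beta(J)$ be the infimum of such $b$. Theorem 1 with equal targets gives $R^\star\asymp\beta(\{2,\dots,K\})$.

Let $J_1=\{2,\dots,M\}$ and $J_2=\{M+1,\dots,K\}$. Since the $\Phi_j$ are nonnegative and nonincreasing,

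$$\max\{\beta(J_1),\beta(J_2)\}\le\beta(J_1\cup J_2)\le\beta(J_1)+\beta(J_2).$$

It remains to estimate the two parts.

*The set $J_1$.* If $M=1$, then $\beta(J_1)=Q=0$. Let $M\ge2$. Here $w_j\in[1/2,1]$, so $b=T$ is feasible. The value $b=2Q$ is also feasible: with $m$ attaining the minimum in $Q$,

$$\sum_{j\in J_1}\Phi_j(b)\le\frac{(M-m)T}b+\frac{T^2}{b^2}\sum_{j=2}^mp_j+\frac TbMe^{-b^2/T}\le\frac b4+\frac b8+\frac b8.$$

Conversely, let $b<T/2$ be feasible and put $z=2b^2/T$. Then

$$\sum_{j\in J_1}\min\{1,p_jT/b\}+(M-1)e^{-z}\le z.$$

Thus $M\le1+ze^z\le e^{2z}$, which gives $T\log M\le4b^2$. Let $m-1$ be the number of $j\in J_1$ with $p_j<b/T$. The same inequality gives $(M-m)T\le2b^2$ and $T^2\sum_{j=2}^mp_j\le2b^3$. So $Q\le5b$, and we conclude that $\beta(J_1)\asymp\min\{T,Q\}$.

*The set $J_2$.* Here $p_j>1/2>w_j$. Let $V(\theta)=\sum_{j:\theta<w_j<1/2}w_j$. For every $b>0$,

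$$\frac{T\,V(b/T)}b\le\sum_{j\in J_2}\Phi_j(b)\le\frac{2T\,V(b/T)}b.$$

If $b$ is feasible, the choice $\theta=b/T$ shows that $Q'\le2b$. Conversely, for any $\theta\ge0$, every $b>\theta T+\sqrt{2TV(\theta)}$ is feasible. Hence $\beta(J_2)\asymp Q'$. □

## B APPENDIX FOR SECTION 4

*Proof of Corollary 4.* Whichever expert is the reference, $w_j\in[1/2,3/2]$. Write $U_j=\min\{T,U_j'+U_j''\}$, where $U_j'=\sqrt{TL_j}$ and $L_j=\log(e/\pi_j)\ge1$. Note that $U_j\ge\sqrt T$.

*Upper bound.* Take $B_j=2U_j$. If $U_j=T$, then $\varphi_j=0$. Otherwise $B_j\ge2U_j''$ and $B_j\ge2U_j'$, so

$$\varphi_j\le\frac32\min\Big\{\frac T{B_j},\frac{p_jT^2}{B_j^2}\Big\}+\frac{3T}{2B_j}e^{-2B_j^2/(3T)}\le\frac38\pi_jB_j+\frac38\pi_jB_j\le\pi_jB_j.$$

Also $\eta_k^{-1}\le\sqrt T\le B_j$ for $j,k\in A$. Theorem 2 now gives $\sum_j\pi_jR_j\le(55+83)\sum_{j\ge2}\pi_jB_j$.

*Lower bound.* We first show that, for any reference expert and all $b\ge0$,

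$$\pi_jb+\Phi_j(b)\ge\pi_jU_j/8.$$

This is clear if $b=0$ or $b\ge U_j/8$. Otherwise $0<b<w_jT$, and $\max\{U_j',U_j''\}\ge U_j/2>4b$. If $U_j'$ is the larger of the two, then

$$\Phi_j(b)\ge\frac T{2b}e^{-2b^2/T}\ge\frac{2U_j'}{L_j}e^{-L_j/8}\ge\pi_jU_j',$$

because $\pi_j=e^{1-L_j}$ and $e^{7L_j/8-1}\ge7L_j/8$. If $U_j''$ is the larger, then

$$\Phi_j(b)\ge\tfrac12\min\{T/b,\ p_jT^2/b^2\}\ge2\pi_jU_j''.$$

This proves the claim.

Now take any algorithm and set $B=256R$. Let $i$ be the reference expert of Theorem 1 for this vector, so that $B_i=\min_jB_j$. Since $\Lambda\le2$, Theorem 1(ii) gives $B_i\ge\sum_{j\ne i}\Phi_j(B_j)$. Therefore

$$2\sum_j\pi_jB_j\ge B_i+\sum_{j\ne i}\pi_jB_j\ge\frac18\sum_{j\ne i}\pi_jU_j.$$

If $i=1$, we are done. Otherwise $\pi_i\le1/2$, so $\sum_{j\ne i}\pi_jU_j\ge\sqrt T/2$, while $\pi_iU_i\le2\sqrt T$. Hence $\sum_{j\ge2}\pi_jU_j\le5\sum_{j\ne i}\pi_jU_j$, which completes the proof. □

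## C INFORMATION-THEORETIC TOOLS

The Bernoulli divergence satisfies the standard bounds

$$2(y-y')^2\le\mathrm{kl}(y,y')\le\frac{(y-y')^2}{y'(1-y')},\qquad\mathrm{kl}(y,y')\ge y\log\frac1{y'}-\log2.\tag{9}$$

The next lemma is the change-of-measure inequality of Garivier et al. [2019], with observations counted in place of plays.

**Lemma 8.** *Let $\mathbb P$ and $\mathbb P'$ be i.i.d. instances with independent experts. Suppose they differ only at expert $j$, whose losses are Bernoulli with means $\mu$ and $\mu'$ in $(0,1)$. Then for every algorithm and every $[0,1]$-valued function $Z$ of its transcript,*

$$\mathbb E[O_j]\,\mathrm{kl}(\mu,\mu')\ge\mathrm{kl}(\mathbb EZ,\mathbb E'Z).$$

*Proof.* Given the past, $(S_t,I_t)$ has the same law in both instances. Given also $(S_t,I_t)$, the divergence between the observations is $\mathbf 1\{j\in S_t\}\,\mathrm{kl}(\mu,\mu')$. By the chain rule, the left side is the divergence between the two laws of the transcript. The data-processing inequality, applied to a coin of bias $Z$, gives the claim. □
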